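\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\her}{\mathfrak{her}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\M}{\mathcal M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\boldeta}{\boldsymbol\eta}

\title{Generic non-degeneracy of generalized Rayleigh-quotients:\\ A proof by the product rule}
\author{Claude}
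\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Curtef, Dirr and Helmke that the generalized Rayleigh-quotient $\rho_A$ on a product of Grassmannians has only non-degenerate critical points for an open and dense set of Hermitian matrices $A$. We show that this holds whenever the real coordinates of $A$ are algebraically independent, by applying a derivation to the critical point equation. The derivation is constructed by division of polynomials in one variable. No form of Sard's theorem, transversality or dimension theory is used. Finally, we apply the same computation to best multilinear rank approximation of tensors.
\end{abstract}

\noindent{\bf Key words.} Generalized Rayleigh-quotient, Grassmann manifold, non-degenerate critical point, derivation, algebraic independence.

\smallskip
\noindent{\bf AMS subject classifications.} 14M15, 15A69, 58K05, 65K10

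\section{Introduction}

This note concerns the critical points of an objective function which Curtef, Dirr and Helmke \cite{cdh} introduced as a common model for low-rank tensor approximation, entanglement measures, subspace clustering and certain combinatorial problems.

The setting is as follows. Fix integers $1\le m_j\le n_j$ for $j=1,\dots,r$ and put $N:=n_1\cdots n_r$. Write $\her_n$ for the real vector space of Hermitian $n\times n$ matrices and $\Gr_{m,n}\subset\her_n$ for the compact manifold of Hermitian projectors of rank $m$. The \emph{generalized Rayleigh-quotient} of $A\in\her_N$ is the function
\begin{equation}
\rho_A(P_1,\dots,P_r):=\tr\big(A(P_1\otimes\dots\otimes P_r)\big)
\quad\text{on}\quad
\M:=\Gr_{m_1,n_1}\times\dots\times\Gr_{m_r,n_r}.
\end{equation}
The main theoretical result of \cite{cdh}, Corollary 3.14 there, says:

\begin{quote}
\emph{The matrices $A$ for which every critical point of $\rho_A$ is non-degenerate form an open and dense subset of $\her_N$.}
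\end{quote}

\noindent
Non-degeneracy is the hypothesis under which the Newton-like method of \cite{cdh} converges locally quadratically. Openness is immediate from compactness, so the issue is density. The known routes to statements of this kind are the following.

\smallskip
(i) The proof in \cite{cdh} shows, in local coordinates, that $(A,P)\mapsto\grad\rho_A(P)$ is transversal to the zero section of the tangent bundle. It then invokes the parametric transversality theorem, which rests on Sard's theorem.

(ii) The shortest route known to us is to embed $\M$ into $\her_N$ and to quote that almost every linear function on a submanifold of Euclidean space is a Morse function \cite[Proposition 17.18]{bt}. Hu \cite{hu} treats eigenvectors of symmetric tensors in this way, following the work of Hu and Li \cite{hl} on singular vector tuples. The quoted result contains the whole difficulty. Its proof requires local coordinates and Sard's theorem for maps between spaces of equal dimension.

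(iii) In algebraic geometry, Sard's theorem is replaced by generic smoothness \cite[Section III.10]{ha}. For singular vector tuples, an approach of this type via vector bundles is due to Friedland and Ottaviani \cite{fo}.

\smallskip
Our proof works with one matrix $A$ and one critical point. If the real coordinates of $A$ are algebraically independent, then one can differentiate with respect to these \emph{numbers} as if they were variables. We differentiate the critical point equation in the direction given by a null vector of the Hessian. The product rule yields three terms. Two of them vanish, and the remaining one is a squared norm of the null vector. The only auxiliary tool is Lemma~\ref{lem:der}, which we prove by polynomial division. Density is thus obtained without charts, estimates, measure theory or the implicit function theorem.

The ingredients are classical. Lemma~\ref{lem:der} is the extension lemma for derivations, cf.~\cite[Chapter VIII, \S5]{la}, and expresses the separability in characteristic zero that also underlies (iii). Algebraic independence is the customary notion of genericity in rigidity theory, where regularity at such points has been deduced from the theorems of Sard and Tarski--Seidenberg, see e.g.~\cite[Section 6]{jmn}. The orthogonality relation behind \eqref{norm} is taken from \cite{cdh} and reproved in one line. Our contribution is the direct argument of Theorem~\ref{thm:main}, which we have not seen elsewhere.

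Section 2 collects what we need about tangent vectors and derivations. Section 3 contains the proof of the theorem, followed by an application to matrices of rank one.

\section{Preliminaries}

\subsection{Tangent vectors}

Let $\mathfrak u_n$ be the space of skew-Hermitian $n\times n$ matrices and $[X,Y]:=XY-YX$. For $P\in\Gr_{m,n}$ we have the familiar descriptions
\begin{equation}\label{tangent}
\T_P\Gr_{m,n}=\{\xi\in\her_n \mid \xi=P\xi+\xi P\}=\{[\Omega,P]\mid\Omega\in\mathfrak u_n\}.
\end{equation}
Indeed, differentiating $P=P^2$ shows that the first set lies in the second. If $\xi$ is in the second set, then $P\xi P=0$, whence $\xi=[\Omega,P]$ with $\Omega:=[\xi,P]\in\mathfrak u_n$. Finally, $[\Omega,P]$ is the velocity of the curve $e^{t\Omega}Pe^{-t\Omega}$ at $t=0$.

From now on, $P\in\M$, $\xi\in\T_P\M$ and $\Omega\in\mathfrak u:=\mathfrak u_{n_1}\times\dots\times\mathfrak u_{n_r}$ are $r$-tuples, and $[\Omega,P]$ is formed componentwise. Bold letters denote the associated $N\times N$ matrices
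\begin{equation}\label{bold}
\begin{gathered}
\bP:=P_1\otimes\dots\otimes P_r,\qquad
\bxi:=\sum_{j=1}^r P_1\otimes\dots\otimes\xi_j\otimes\dots\otimes P_r,\\
\bO:=\sum_{j=1}^r I_{n_1}\otimes\dots\otimes\Omega_j\otimes\dots\otimes I_{n_r}.
\end{gathered}
\end{equation}
Thus $\bxi\in\her_N$ is the derivative of $P\mapsto\bP$ in direction $\xi$, and $\xi=[\Omega,P]$ implies $\bxi=[\bO,\bP]$. Every mixed term in $\tr(\bxi^2)$ contains a factor $\tr(P_j\xi_j)=\tr(P_j\xi_jP_j)=0$. Therefore,
\begin{equation}\label{norm}
\tr(\bxi^2)=\sum_{j=1}^r\Big(\prod_{k\ne j}m_k\Big)\tr(\xi_j^2)>0
\qquad\text{for }\xi\ne0 .
\end{equation}

\subsection{Derivations}

Real numbers $a_1,\dots,a_s$ are \emph{algebraically independent} if no non-zero polynomial with integer coefficients vanishes at $a=(a_1,\dots,a_s)$. A \emph{derivation} on a subring $R\subset\R$ with $1\in R$ is an additive map $\delta:R\to\R$ satisfying the product rule $\delta(xy)=\delta(x)y+x\delta(y)$. In particular, $\delta(0)=\delta(1)=0$. No continuity is required.

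\begin{lem}\label{lem:der}
Let $a_1,\dots,a_s\in\R$ be algebraically independent, let $x_1,\dots,x_s\in\R$ be arbitrary and let $F\subset\R$ be finite. Then the ring generated by $1,a_1,\dots,a_s$ and $F$ carries a derivation with $\delta(a_k)=x_k$ for all $k$.
\end{lem}

\begin{proof}
Each element of $\Z[a_1,\dots,a_s]$ equals $f(a)$ for a unique integer polynomial $f$, and we set $\delta(f(a)):=\sum_k x_k\,\partial_kf(a)$. By induction on $|F|$, it remains to extend a derivation $\delta$ from a ring $R$ to $R[t]$, where $t\in\R$.

For $f\in R[X]$, let $f^\delta\in\R[X]$ be obtained by applying $\delta$ to the coefficients, and put
\[
Df:=f^\delta(t)+c\,f'(t),
\]
with $c\in\R$ still to be chosen. Then $D$ is additive, agrees with $\delta$ on constants and satisfies $D(fg)=g(t)Df+f(t)Dg$. Hence $f(t)\mapsto Df$ is the required extension, provided that $f(t)=0$ implies $Df=0$.

If no non-zero polynomial in $R[X]$ vanishes at $t$, take $c=0$. Otherwise, let $p$ be such a polynomial of least degree. Then $p'(t)\ne0$ by minimality, so we can choose $c$ with $Dp=0$. Now let $f(t)=0$. Again by minimality, division of $f$ by $p$ over the fraction field of $R$ leaves no remainder. Thus $bf=qp$ with $0\neq b\in R$ and $q\in R[X]$. Applying $D$ gives $b\,Df=q(t)Dp=0$.
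\end{proof}

We extend $\delta$ to $R+\mathrm iR\subset\C$ by $\delta(x+\mathrm iy):=\delta(x)+\mathrm i\,\delta(y)$, and to matrices entry by entry. It then commutes with the trace and with the conjugate transpose $\dagger$, and it obeys the product rule for matrix products and Kronecker products.

\section{The generalized Rayleigh-quotient}

\subsection{Critical points and the Hessian}

Equip $\M$ with any Riemannian metric and let $\nabla$ be its Levi-Civita connection. The Hessian of $\rho_A$ at $P$ is the self-adjoint operator $\bH_{\rho_A}(P)\eta:=\nabla_\eta\grad\rho_A$ on $\T_P\M$. A critical point is \emph{non-degenerate} if this operator has trivial kernel.

\begin{lem}\label{lem:crit}
Let $A\in\her_N$. A point $P\in\M$ is critical for $\rho_A$ if and only if
\begin{equation}\label{crit}
\tr\big(A[\bO,\bP]\big)=0\qquad\text{for all }\Omega\in\mathfrak u .
\end{equation}
In this case, for $\xi=[\Omega,P]$ and $\eta\in\T_P\M$, with $\boldeta$ formed as in \eqref{bold},
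\begin{equation}\label{hess}
\langle\bH_{\rho_A}(P)\xi,\eta\rangle=\tr\big(A[\bO,\boldeta]\big).
\end{equation}
\end{lem}

\begin{proof}
Since $\rho_A$ is linear in $\bP$, we have
\[
\langle\grad\rho_A(P),[\Omega,P]\rangle=\tr\big(A[\bO,\bP]\big)
\]
for all $P\in\M$ and $\Omega\in\mathfrak u$. Together with \eqref{tangent}, this gives \eqref{crit}. Now keep $\Omega$ fixed and differentiate both sides at a critical point $P$ in direction $\eta$. As $\grad\rho_A(P)=0$, the left-hand side yields $\langle\bH_{\rho_A}(P)\eta,\xi\rangle$, and \eqref{hess} follows by self-adjointness.
\end{proof}

\subsection{Generic non-degeneracy}

The \emph{real coordinates} of $A=(a_{kl})\in\her_N$ are the $N^2$ numbers $\operatorname{Re}a_{kl}$ for $k\le l$ and $\operatorname{Im}a_{kl}$ for $k<l$.

\begin{thm}\label{thm:main}
If the real coordinates of $A\in\her_N$ are algebraically independent, then every critical point of $\rho_A$ is non-degenerate.
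\end{thm}

\begin{proof}
Let $P$ be a critical point and let $\xi=[\Omega,P]$ lie in the kernel of $\bH_{\rho_A}(P)$. Let $\delta$ be any derivation defined on the entries of $A$ and of all $P_j$ and $\Omega_j$. Applying $\delta$ to the equation $\tr(A[\bO,\bP])=0$ gives
\begin{equation}\label{three}
\tr\big((\delta A)\,\bxi\big)+\tr\big(A[\delta\bO,\bP]\big)+\tr\big(A[\bO,\delta\bP]\big)=0 .
\end{equation}
The matrix $\delta\bO$ is associated with the tuple $(\delta\Omega_1,\dots,\delta\Omega_r)\in\mathfrak u$, so the second term vanishes by \eqref{crit}. Applying $\delta$ to $P_j=P_j^\dagger=P_j^2$ shows that $\eta_j:=\delta P_j$ is Hermitian and satisfies $\eta_j=P_j\eta_j+\eta_jP_j$. Hence $\eta\in\T_P\M$ by \eqref{tangent}, and $\delta\bP=\boldeta$ by the product rule. So the third term equals $\langle\bH_{\rho_A}(P)\xi,\eta\rangle=0$ by \eqref{hess}. We are left with
\begin{equation}\label{key}
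\tr\big((\delta A)\,\bxi\big)=0 .
\end{equation}
Since the real coordinates of $A$ are algebraically independent, Lemma~\ref{lem:der} provides such a derivation with $\delta A=\bxi$. Then $\tr(\bxi^2)=0$, and $\xi=0$ by \eqref{norm}.
\end{proof}

The theorem of Curtef, Dirr and Helmke follows at once.

\begin{cor}\label{cor:generic}
The set $\mathcal G$ of all $A\in\her_N$ for which every critical point of $\rho_A$ is non-degenerate is open and dense. Moreover, its complement has Lebesgue measure zero.
\end{cor}

\begin{proof}
Only countably many reals are algebraic over a field $\Q(a_1,\dots,a_{k-1})$. So we can choose algebraically independent coordinates $a_1,\dots,a_{N^2}$ one after the other, each in a prescribed open interval. By Theorem~\ref{thm:main}, $\mathcal G$ is dense.

Let $A^{(\nu)}\to A$ with $A^{(\nu)}\notin\mathcal G$. For each $\nu$, choose a critical point $P^{(\nu)}$ of $\rho_{A^{(\nu)}}$ and a unit vector $\xi^{(\nu)}$ in the kernel of the Hessian there. By compactness, a subsequence of $(P^{(\nu)},\xi^{(\nu)})$ converges to a pair $(P,\xi)$ with $\|\xi\|=1$. By continuity, $\grad\rho_A(P)=0$ and $\bH_{\rho_A}(P)\xi=0$. Thus $A\notin\mathcal G$, and $\mathcal G$ is open.

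Finally, by Theorem~\ref{thm:main}, the complement of $\mathcal G$ is covered by the zero sets of countably many non-zero polynomials, and each of these is a null set.
\end{proof}

\begin{rem}
(a) For real Grassmannians and real symmetric $A$, the statements and proofs are the same, with real skew-symmetric $\Omega_j$.

(b) Theorem~\ref{thm:main} also gives explicit members of $\mathcal G$. By the Lindemann--Weierstrass theorem \cite[Chapter 1]{ba}, the numbers $e^{\alpha_1},\dots,e^{\alpha_s}$ are algebraically independent if $\alpha_1,\dots,\alpha_s$ are algebraic and linearly independent over $\Q$. Hence the matrix with real coordinates $\exp(2^{k/N^2})$, $0\le k<N^2$, belongs to $\mathcal G$ for every factorization $N=n_1\cdots n_r$ and all ranks $m_j$.
\end{rem}

\subsection{Application to best multilinear rank approximation}

Approximating a tensor $v\in\C^{n_1}\otimes\dots\otimes\C^{n_r}=\C^N$ by one of multilinear rank at most $(m_1,\dots,m_r)$ amounts to maximizing $\rho_A(P)=\|\bP v\|^2$ for $A=vv^\dagger$. The approximant is $\bP v$. Here, the \emph{multilinear rank} of a tensor is the tuple of ranks of its $r$ unfoldings, the $j$-th of which is the $n_j\times(N/n_j)$ matrix whose rows are labelled by the $j$-th index.

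As pointed out in \cite{cdh}, Corollary~\ref{cor:generic} does not cover the thin set of matrices $vv^\dagger$. Its conclusion can in fact fail for all of them: for $r=1$, $m_1=1$ and $n_1\ge3$, the minimizers, given by $P_1v=0$, are never isolated. However, the derivation of \eqref{key} used no hypothesis on $A$, and it yields the following.

\begin{prop}\label{prop:tensor}
Suppose that the $2N$ real and imaginary parts of the entries of $v$ are algebraically independent, as is the case for almost every $v$. Then every critical point $P$ of $\rho_{vv^\dagger}$ for which $\bP v$ has multilinear rank $(m_1,\dots,m_r)$ is non-degenerate.
\end{prop}

\begin{proof}
Let $\xi=[\Omega,P]$ lie in the kernel of the Hessian. By Lemma~\ref{lem:der}, there is a derivation defined on the entries of $v$, $P_j$ and $\Omega_j$ with $\delta v=\bxi v$. For $A=vv^\dagger$ we get $\delta A=\bxi vv^\dagger+vv^\dagger\bxi$, so \eqref{key} reads $2\|\bxi v\|^2=0$. Multiply $\bxi v=0$ by $P_1\otimes\dots\otimes(I_{n_j}-P_j)\otimes\dots\otimes P_r$. Only the $j$-th summand of $\bxi$ survives, and since $(I_{n_j}-P_j)\xi_j=\xi_jP_j$, we obtain
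\[
(I_{n_1}\otimes\dots\otimes\xi_j\otimes\dots\otimes I_{n_r})\,\bP v=0 .
\]
Thus $\xi_j$ annihilates the columns of the $j$-th unfolding of $\bP v$. By the rank assumption, these span the range of $P_j$. Hence $\xi_jP_j=0$ and $\xi_j=\xi_jP_j+(\xi_jP_j)^\dagger=0$.
\end{proof}

For the geometric measure of entanglement, where all $m_j=1$, the rank assumption just says $\rho_{vv^\dagger}(P)>0$. The real analogue of this case is contained in \cite{hl}, see also \cite{fo,hu}. We believe that a statement like Proposition~\ref{prop:tensor} is obtained by transversality in the thesis \cite{cu}, and we claim only the proof as our own.

\end{document}
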